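\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\traj}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dev}{\mathtt{dev}}
\newcommand{\spectrl}{\textsc{Spectrl}}
\newcommand{\bfs}{\textsc{BFS-Estimate}}

\begin{document}

\title{A Short Proof of the Verification Guarantee for
Specification-Guided Learning of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Specification-Guided Learning of Nash Equilibria}
\institute{}
\maketitle

\begin{abstract}
Nash equilibria of a Markov game with unknown transitions can be verified in
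a model estimated from samples. Jothimurugan, Bansal, Bastani and Alur proved
such a guarantee for agents with logical specifications by applying a
simulation lemma to products of the game with automata. We give a short
elementary proof that needs no simulation lemma. One application of Markov's
inequality places the estimated transition probabilities below a slightly
inflated copy of the true ones. Multiplying along trajectories then controls
every event under every policy at once. The same argument lowers their sample
bound from
$O(|\S|^3|M|^2|Q|^4|\A|H^4\delta^{-2}\log(|\S||\A|/p))$ to
$O(|\S|^2|\A|H^2\delta^{-2}\log(|\S||\A|/p))$, which depends on neither the
memory size $|M|$ of the policies nor the size $|Q|$ of the automata.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a non-cooperative system asks for policies from
which no agent wants to deviate. Jothimurugan, Bansal, Bastani and
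Alur~\cite{JBBA} study this problem when each agent's goal is a logical
specification. Their algorithm \textsc{HighNashSearch} lists candidate joint
policies and tests whether threats of punishment turn a candidate into an
$\epsilon$-Nash equilibrium. Their main theorem~\cite[Theorem~6]{JBBA} says
that a single estimated model gives accurate values, and effective punishments,
for all of these tests. Soundness of the algorithm is its corollary.

Their proof compares two product games, one true and one estimated, whose
states include the candidate's memory and the state of a reward machine. It
bounds each transition error from both sides, lifts the bounds to the products,
and builds a third product game to account for undiscovered states. It then
invokes the simulation lemma of Brafman and Tennenholtz~\cite[Lemma~4]{rmax},
which bounds how transition errors accumulate into value errors. The sizes of
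the automata enter the sample bound through this lemma.

We give a proof in which no errors have to be tracked over time. Let $P$ be the
true transition function and, for a small $\eta>0$, consider the
\emph{envelope}
\[
P^+=(1+\eta)\,(P+\eta/|\S|).
\]
With high probability the estimate of $P$ lies below $P^+$, and so does $P$.
Hence the true and the estimated distribution of trajectories lie below one
measure, whose total mass is exactly $(1+\eta)^{2H}$ for horizon $H$. Two
probability distributions below a measure of mass close to one must nearly
agree. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of~\cite{JBBA} and its corollary from scratch,
including the reduction to zero-sum games. The only probabilistic tools are
Markov's inequality and a union bound.
\item The proof gives a stronger statement for the same algorithm. It allows
candidates with any amount of memory, and its sample bound is smaller by a
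factor of $|\S||M|^2|Q|^4H^2$.
\item With three or more agents, the statement depends on whether the punishing
agents may correlate their actions. The proof covers both conventions. An
example shows that they cannot be mixed.
\end{itemize}

\paragraph{Motivating example.}
Suppose a car that tries to advance skids with probability $10^{-9}$, and we
observe $10^4$ attempts. The estimated probability of a skid is either $0$ or
at least $10^{-4}$, so it is never within a small factor of the truth. This
blocks a direct comparison of trajectory probabilities factor by factor. The
envelope accommodates both outcomes. An underestimate is harmless because we
need only an upper bound, and a few extra occurrences are absorbed by the term
$\eta/|\S|$. Rare transitions therefore need no separate treatment.

\subsection{Related Work}

\paragraph{Learning equilibria from specifications.}
The problem, the algorithms, the punishment game and the rewards used below all
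come from~\cite{JBBA}. More recently, He and Parker~\cite{HP} gave PAC
guarantees for two-player concurrent stochastic games using $L^1$ confidence
sets and a sensitivity lemma, and Adalat et al.~\cite{AHB} studied model-free
learning of equilibria for temporal objectives.

\paragraph{Simulation lemmas.}
Comparing path probabilities factor by factor goes back to Kearns and
Singh~\cite{KS}, who first set aside the paths that use a rare transition.
Lobel and Parr~\cite{LP} obtain a tight simulation lemma by following the
overlap of two state distributions through time. The overlap is a common lower
bound; the envelope is a common upper bound that does not depend on the data.

\paragraph{History-dependent objectives.}
Simulation lemmas for whole trajectories appear in~\cite[Lemma~E.1]{LADZ}
and~\cite[Lemma~2]{LZ}, and a uniform transfer from an empirical model appears
in~\cite{LY}. Combining such a lemma with the $L^1$ deviation inequality
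of~\cite{Weissman} also yields our Lemma~\ref{lem:envelope}, with a comparable
number of samples. That is the shortest earlier route we know. Our contribution
is the envelope argument, which replaces both of its ingredients.

\paragraph{Standard techniques.}
Applying Markov's inequality to an exponential is Chernoff's
method~\cite{Chernoff}. Bounds with a relative and an additive part are
familiar from regret analysis~\cite{AOM}, as is the device of drawing all
samples in advance~\cite{LS}. The automata constructions are textbook
material~\cite{HMU}. The gap between independent and correlated play by a team
is also well known~\cite{vSK,BHMST}.

\section{Preliminaries}

\subsection{Markov Game}

A Markov game $\M=(\S,\A,P,H,s_0)$ with $n$ agents has finitely many states
$\S$, finitely many joint actions $\A=A_1\times\cdots\times A_n$, a transition
function $P(s'\mid s,a)$, a horizon $H\ge1$ and an initial state $s_0$. We
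write $\A_{-j}=\prod_{i\ne j}A_i$, and $\D(X)$ for the distributions on a set
$X$. Let $\traj$ be the set of trajectories
$\zeta=s_0\xrightarrow{a_0}\cdots\xrightarrow{a_{t-1}}s_t$; here $t$ is the
length of $\zeta$, and $\zeta_{k:\ell}$ is its segment from $s_k$ to $s_\ell$.

A policy of agent $j$ is a map $\traj\to\D(A_j)$, and a \emph{joint policy} is
any map $\rho:\traj\to\D(\A)$. Under $\rho$, a trajectory of length $H$ from
the initial state has probability
\begin{equation}\label{eq:law}
\D_\rho(\zeta)=\prod_{k=0}^{H-1}\rho(\zeta_{0:k})(a_k)\,P(s_{k+1}\mid s_k,a_k).
\end{equation}
The learner does not know $P$. As in~\cite{JBBA}, it has the following access.

\begin{assumption}\label{ass:model}
Once a state $s$ has been seen, independent samples from $P(\cdot\mid s,a)$ can
be requested for every $a\in\A$.
\end{assumption}

\subsection{Specification Language}

\spectrl{} specifications~\cite{spectrl} are built from predicates $b$ on
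states by four constructs. A trajectory $\zeta$ of length $t$ satisfies
\begin{itemize}
\item $\code{achieve}\ b$ if some state of $\zeta$ satisfies $b$;
\item $\phi\ \code{ensuring}\ b$ if $\zeta\models\phi$ and all states of
$\zeta$ satisfy $b$;
\item $\phi_1;\phi_2$ if $\zeta_{0:i}\models\phi_1$ and
$\zeta_{i+1:t}\models\phi_2$ for some $i<t$;
\item $\phi_1\ \code{or}\ \phi_2$ if $\zeta\models\phi_1$ or
$\zeta\models\phi_2$.
\end{itemize}

\subsection{Nash Equilibrium}

Agent $j$ has a specification $\phi_j$, and its \emph{score} under $\rho$ is
$J_j(\rho)=\D_\rho(\{\zeta:\zeta\models\phi_j\})$. We write
$(\rho_{-j},\pi_j')$ for the joint policy in which $j$ switches to $\pi_j'$ and
the other agents keep their behavior. The joint policy $\rho$ is an
\emph{$\epsilon$-Nash equilibrium} if
$J_j(\rho_{-j},\pi_j')\le J_j(\rho)+\epsilon$ for all $j$ and $\pi_j'$.

\section{Overview}

The proof consists of an inequality and an identity. The inequality
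(Lemma~\ref{lem:envelope}) says that, under any joint policy, every set of
trajectories has almost the same probability in $\M$ as in the estimated game
$\tilde\M$. It makes no reference to agents, automata or rewards. The identity
(Lemmas~\ref{lem:rm} and~\ref{lem:game}) says that each payoff in the zero-sum
game solved by the algorithm is the probability of such a set in $\tilde\M$.
Thus each of these payoffs is close to the corresponding true score, and taking
a maximum and a minimum gives the theorem. No product of the true game with an
automaton is ever formed.

\section{Nash Equilibria Verification}

\subsection{Problem Formulation}

A \emph{candidate} is a finite-state deterministic joint policy
$\pi=(M,\alpha,\sigma,m_0)$. It starts with memory $m_0\in M$. In state $s$
with memory $m$ it prescribes the joint action $\sigma(s,m)$, and after action
$a$ its memory becomes $\alpha(s,a,m)$.

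A \emph{punishment} against agent $j$ is a map $\tau[j]:\traj\to\C_j$, where
$\C_j\subseteq\D(\A_{-j})$ is the set of distributions that the other agents
can play. Given $\tau=(\tau[1],\dots,\tau[n])$, the joint policy $\pi\Join\tau$
follows $\pi$ until some agent departs from it. If $j$ is the first to do so
(the least such $j$ in a tie), the others follow $\tau[j]$ from the next step
on. Without a departure no punishment starts, so $J_j(\pi\Join\tau)=J_j(\pi)$.
If only $j$ changes its policy, then only $\tau[j]$ can be triggered. The
quantity to be estimated is
\[
\dev_j^\pi=\min_{\tau[j]}\max_{\pi_j'}J_j((\pi\Join\tau)_{-j},\pi_j').
\]

We allow either of two choices of $\C_j$. For \emph{independent} punishments,
which is how they are defined in~\cite{JBBA}, $\C_j$ consists of the product
distributions. For \emph{correlated} punishments, which is what two-player
value iteration computes, $\C_j=\D(\A_{-j})$. The choices agree when $n=2$. One
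choice is fixed throughout; Appendix~\ref{app:corr} shows that this is
necessary. All minima and maxima are attained, since a score is a polynomial in
finitely many action probabilities that range over a compact set.

\subsection{Estimating the Model}

The procedure \bfs{} has an integer parameter $K\ge1$ and explores states in
breadth-first order from $s_0$. For each discovered state $s$ and each
$a\in\A$, it draws $K$ samples from $P(\cdot\mid s,a)$, records their empirical
distribution as $\tilde P(\cdot\mid s,a)$, and queues the new states among
them. It returns $\tilde\M=(\tilde\S,\A,\tilde P,H,s_0)$, where $\tilde\S$ is
the set of discovered states. We write $\tilde\D_\rho$ and $\tilde J_j$ for
trajectory distributions and scores in $\tilde\M$; trajectories that leave
$\tilde\S$ have probability zero. The next lemma is the core of the paper; its
proof is in Appendix~\ref{app:envelope}.

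\begin{lemma}\label{lem:envelope}
Let $\delta>0$, $p\in(0,1]$ and
\begin{equation}\label{eq:K}
K\ \ge\ \frac{16|\S|H^2}{\delta^2}\log\frac{|\S|^2|\A|}{p}.
\end{equation}
With probability at least $1-p$, every joint policy $\rho$ and every set $E$ of
trajectories of length $H$ satisfy $|\tilde\D_\rho(E)-\D_\rho(E)|\le\delta$.
\end{lemma}

\subsection{Reduction to Min-Max Games}

\paragraph{Reward Machines.}
A reward machine~\cite{RM} $(Q,\delta_u,\delta_r,q_0)$ has a finite state set
$Q$. It follows a trajectory by $q_{k+1}=\delta_u(s_k,a_k,q_k)$ and pays
$\delta_r(s_k,q_k)\in[-1,1]$ at step $k$. We say that it \emph{computes} $\phi$
if $\sum_{k=0}^{t}\delta_r(s_k,q_k)=\one(\zeta_{0:t}\models\phi)$ for every $t$
and every trajectory $\zeta$ of length $t+1$. Appendix~\ref{app:rm} constructs
such a machine.

\begin{lemma}\label{lem:rm}
Every \spectrl{} specification is computed by a reward machine.
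\end{lemma}

\paragraph{Punishment Games.}
Fix a candidate $\pi$, an agent $j$, and any machine
$(Q_j,\delta_u,\delta_r,q_0)$ that computes $\phi_j$. The zero-sum game
$\tilde\M_j^\pi$ has states
$(s,m,q,d)\in\tilde\S\times M\times Q_j\times\{\bot,\top\}$, starts at
$(s_0,m_0,q_0,\bot)$, and lasts $H+1$ steps. In each step, player~1 draws
$a^j\in A_j$, and player~2 draws $a^{-j}$ from a distribution in $\C_j$. If
$d=\bot$, then $a^{-j}$ is overwritten by $\sigma(s,m)_{-j}$. The trajectory
records the resulting joint action $a$, player~1 receives $\delta_r(s,q)$, and
the next state is
\[
\big(s',\ \alpha(s,a,m),\ \delta_u(s,a,q),\ d'\big),
\qquad s'\sim\tilde P(\cdot\mid s,a),
\]
where $d'=\top$ exactly when $d=\top$ or $a^j\ne\sigma(s,m)_j$. The players'
policies $\bar\pi_1,\bar\pi_2$ may depend on the whole trajectory so far. Let
$\bar J^{\tilde\M_j^\pi}(\bar\pi_1,\bar\pi_2)$ be the expected total reward.

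A policy $\pi_j'$ \emph{induces} a policy of player~1, which erases the
components $(m,q,d)$ from the trajectory and applies $\pi_j'$. In the same way,
a punishment $\tau[j]$ induces a policy of player~2. The following identity is
checked in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
Every policy of either player is induced in this way. If $\pi_j'$ and $\tau[j]$
induce $\bar\pi_1$ and $\bar\pi_2$, then
$\bar J^{\tilde\M_j^\pi}(\bar\pi_1,\bar\pi_2)
=\tilde J_j((\pi\Join\tau)_{-j},\pi_j')$.
\end{lemma}

We let $\textsc{PunStrat}(\bar\pi_2)$ be any punishment that induces
$\bar\pi_2$. In particular, it may act arbitrarily after an undiscovered state
is visited.

\subsection{Solving Min-Max Games}

The verification algorithm computes
$\widetilde{\dev}{}_j^\pi=\min_{\bar\pi_2}\max_{\bar\pi_1}
\bar J^{\tilde\M_j^\pi}(\bar\pi_1,\bar\pi_2)$ and a minimizer $\bar\pi_2^*$.
We can now state the main theorem, which is proved in Appendix~\ref{app:main}.

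\begin{theorem}\label{thm:main}
Let $\delta>0$ and $p\in(0,1]$, and let $K$ satisfy~\eqref{eq:K}. Then \bfs{}
takes at most $|\S||\A|K$ samples, and with probability at least $1-p$ the
following holds for all candidates $\pi$ and all agents $j$. First,
\begin{equation}\label{eq:value}
\big|\widetilde{\dev}{}_j^\pi-\dev_j^\pi\big|\le\delta.
\end{equation}
Second, for every policy $\bar\pi_2$ of player~2, in particular for
$\bar\pi_2^*$, the punishment $\tau[j]=\textsc{PunStrat}(\bar\pi_2)$ satisfies
\begin{equation}\label{eq:pun}
\Big|\max_{\bar\pi_1}\bar J^{\tilde\M_j^\pi}(\bar\pi_1,\bar\pi_2)
-\max_{\pi_j'}J_j((\pi\Join\tau)_{-j},\pi_j')\Big|\le\delta.
\end{equation}
\end{theorem}

\textsc{HighNashSearch} runs \bfs{} once and goes through a list of candidates;
how the list is produced plays no role here. It stops at the first $\pi$ with
\begin{equation}\label{eq:test}
\widetilde{\dev}{}_j^\pi\le J_j(\pi)+\epsilon-\delta\qquad\text{for all }j,
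\end{equation}
and returns $\pi\Join\tau$, where $\tau[j]=\textsc{PunStrat}(\bar\pi_2^*)$ is
taken from $\tilde\M_j^\pi$. Its guarantee is also proved in
Appendix~\ref{app:main}.

\begin{corollary}[Soundness]\label{cor:sound}
Let $0<\delta<\epsilon$ and $p\in(0,1]$, and let $K$ satisfy~\eqref{eq:K}. The
probability that \textsc{HighNashSearch} returns a joint policy that is not an
$\epsilon$-Nash equilibrium is at most $p$. The same holds if the unknown score
$J_j(\pi)$ in~\eqref{eq:test} is replaced by $\tilde J_j(\pi)-\delta$.
\end{corollary}

\section{Complexity}

\paragraph{Sample Complexity.}
Let $|M|$ be the largest memory size among the listed candidates, and let
$|Q|=\max_j|Q_j|$. In~\cite{JBBA}, \bfs{} is run with
\[
K=\Big\lceil\frac{2|\S|^2|M|^2|Q|^2H^4}{\delta^2}
\log\frac{2|\S|^2|\A|}{p}\Big\rceil.
\]
The machines used there have at least two states. If $|\S|\ge2$, then
$2|\S|^2|Q|^2\ge16|\S|$, so this $K$ satisfies~\eqref{eq:K}. If $|\S|=1$, then
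$\tilde\M=\M$ and our conclusions hold for every $K$. Thus
Theorem~\ref{thm:main} and Corollary~\ref{cor:sound} contain the original
statements, with the original parameter. With the least $K$ allowed
by~\eqref{eq:K}, the number of samples for $\delta\le1$ drops to
\[
O\Big(\frac{|\S|^2|\A|H^2}{\delta^2}\log\frac{|\S||\A|}{p}\Big).
\]
The earlier bound grows exponentially with the size of the specifications,
through $|Q|$. This one does not depend on them.

\paragraph{Time Complexity.}
Only the time spent on sampling changes. For correlated punishments,
$\tilde\M_j^\pi$ is an ordinary zero-sum Markov game and is solved by value
iteration as before. For independent punishments it is a team game, and we make
no claim about the time needed to solve it.

\section{Conclusions}

We have shown that the verification guarantee of~\cite{JBBA} follows from a
one-sided bound on the estimated transition probabilities, multiplied along
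trajectories. The argument uses \spectrl{} only in Lemma~\ref{lem:rm}, so it
applies to all specifications that finite automata recognize. It has two
limitations: it relies on Assumption~\ref{ass:model}, and we do not claim that
its sample bound is optimal.

\begin{thebibliography}{18}

\bibitem{AHB}
Adalat, O., Hamel-De le Court, E., Belardinelli, F.: Learning rational
strategies for temporal objectives in multi-agent systems. arXiv:2610.22287
(2026)

\bibitem{AOM}
Azar, M.G., Osband, I., Munos, R.: Minimax regret bounds for reinforcement
learning. In: International Conference on Machine Learning (2017)

\bibitem{rmax}
Brafman, R.I., Tennenholtz, M.: R-max -- a general polynomial time algorithm
for near-optimal reinforcement learning. Journal of Machine Learning Research
\textbf{3}, 213--231 (2002)

\bibitem{BHMST}
Brice, L., Henzinger, T.A., Montaseri, A., Shafiee, A., Thejaswini, K.S.:
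Randomise alone, reach as a team. arXiv:2603.07094 (2026)

\bibitem{Chernoff}
Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations. Annals of Mathematical Statistics
\textbf{23}(4), 493--507 (1952)

\bibitem{HP}
He, A.Y., Parker, D.: Robust PAC learning of concurrent stochastic games.
arXiv:2609.04189 (2026)

\bibitem{HMU}
Hopcroft, J.E., Motwani, R., Ullman, J.D.: Introduction to Automata Theory,
Languages, and Computation, 2nd edn. Addison-Wesley (2001)

\bibitem{spectrl}
Jothimurugan, K., Alur, R., Bastani, O.: A composable specification language
for reinforcement learning tasks. In: Advances in Neural Information Processing
Systems (2019)

\bibitem{JBBA}
Jothimurugan, K., Bansal, S., Bastani, O., Alur, R.: Specification-guided
learning of Nash equilibria with high social welfare. In: Computer Aided
Verification (2022). Numbering follows the extended version, arXiv:2206.03348

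\bibitem{KS}
Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time.
Machine Learning \textbf{49}, 209--232 (2002)

\bibitem{LS}
Lattimore, T., Szepesv\'ari, C.: Bandit Algorithms. Cambridge University Press
(2020)

\bibitem{LADZ}
Lee, J.N., Agarwal, A., Dann, C., Zhang, T.: Learning in POMDPs is
sample-efficient with hindsight observability. arXiv:2301.13857 (2023)

\bibitem{LZ}
Lin, X., Zhang, X.: Efficient reinforcement learning in probabilistic reward
machines. arXiv:2408.10381 (2024)

\bibitem{LP}
Lobel, S., Parr, R.: An optimal tightness bound for the simulation lemma.
arXiv:2406.16249 (2024)

\bibitem{LY}
Lu, C., Yi, H.: Learning chance-constrained MDPs with Bellman distributional
certificates. arXiv:2609.30856 (2026)

\bibitem{vSK}
von Stengel, B., Koller, D.: Team-maxmin equilibria. Games and Economic
Behavior \textbf{21}, 309--321 (1997)

\bibitem{RM}
Toro Icarte, R., Klassen, T., Valenzano, R., McIlraith, S.: Using reward
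machines for high-level task specification and decomposition in reinforcement
learning. In: International Conference on Machine Learning (2018)

\bibitem{Weissman}
Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., Weinberger, M.J.:
Inequalities for the $L_1$ deviation of the empirical distribution. Technical
report, Hewlett-Packard Labs (2003)

\end{thebibliography}

\appendix

\section{Nash Equilibria Verification}

\subsection{The Envelope}\label{app:envelope}

\begin{proof}[of Lemma~\ref{lem:envelope}]
Imagine that $K$ independent samples are drawn in advance for every pair
$(s,a)\in\S\times\A$, and that \bfs{} reads those it needs. Its output has the
same distribution, and $\tilde P$ is now defined on all pairs. Since $\tilde P$
never leads out of $\tilde\S$, the distribution $\tilde\D_\rho$ is given
by~\eqref{eq:law} with $\tilde P$ in place of $P$.

The claim is trivial for $\delta>1$, so let $\delta\le1$. Put
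$\eta=\delta/(4H)$ and $P^+=(1+\eta)(P+\eta/|\S|)$. Fix a triple $(s,a,s')$ and
omit it from the notation. The count $K\tilde P$ is binomial with parameters
$K$ and $P$, so Markov's inequality gives
\[
\Pr[\tilde P>P^+]\le\frac{\E\,(1+\eta)^{K\tilde P}}{(1+\eta)^{KP^+}}
\le\frac{(1+\eta P)^K}{e^{K\eta(P+\eta/|\S|)}}
\le e^{-K\eta^2/|\S|}\le\frac{p}{|\S|^2|\A|}.
\]
The last three steps use $(1+\eta)^{1+\eta}\ge e^\eta$, then $1+x\le e^x$,
then~\eqref{eq:K}. By a union bound, with probability at least $1-p$ we have
$\tilde P\le P^+$ at every triple. Assume that this is the case.

Let $\rho$ be any joint policy, and define $\D^+_\rho$ by~\eqref{eq:law} with
$P^+$ in place of $P$. Comparing factors, $\D_\rho\le\D_\rho^+$ and
$\tilde\D_\rho\le\D_\rho^+$ on every trajectory. Each row $P^+(\cdot\mid s,a)$
sums to $(1+\eta)^2$. Summing over $s_H,a_{H-1},\dots,s_1,a_0$ in this order
therefore shows that $\D_\rho^+$ has total mass
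$(1+\eta)^{2H}\le e^{\delta/2}\le1+\delta$. So $\D_\rho^+-\D_\rho$ and
$\D_\rho^+-\tilde\D_\rho$ are nonnegative measures of mass at most $\delta$.
For every $E$, both $\D_\rho(E)$ and $\tilde\D_\rho(E)$ thus lie in the
interval $[\D_\rho^+(E)-\delta,\ \D_\rho^+(E)]$.\qed
\end{proof}

\subsection{Reward Machine Construction}\label{app:rm}

\begin{proof}[of Lemma~\ref{lem:rm}]
We build, by induction on $\phi$, a nondeterministic automaton over the
alphabet $\S$ that accepts exactly the state sequences satisfying $\phi$. For
$\code{achieve}\ b$, take an initial and an accepting state, each looping on
all letters, with a move from the first to the second on letters satisfying
$b$. For $\code{ensuring}\ b$, delete the moves on letters violating $b$. For
$\code{or}$, take the disjoint union. For $\phi_1;\phi_2$, start in the first
automaton, accept in the second, and add empty moves from the accepting states
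of the first to the initial states of the second.

The subset construction gives a complete deterministic automaton
$(Q,\gamma,q_0,F)$. The empty word is rejected, so $q_0\notin F$. Put
$\delta_u(s,a,q)=\gamma(q,s)$ and
$\delta_r(s,q)=\one(\gamma(q,s)\in F)-\one(q\in F)$. The rewards at steps
$0,\dots,t$ telescope to $\one(q_{t+1}\in F)=\one(\zeta_{0:t}\models\phi)$.\qed
\end{proof}

\subsection{Punishment Game}\label{app:game}

\begin{proof}[of Lemma~\ref{lem:game}]
Along a trajectory of $\tilde\M_j^\pi$, the components $(m,q,d)$ are determined
by the earlier states of $\tilde\M$ and the recorded actions. Erasing them is
therefore injective, so every policy of either player is a function of the
erased trajectory. Extending this function arbitrarily to $\traj$ proves the
first claim.

Under the induced policies, the erased trajectory grows by the following rule.
Agent $j$ acts by $\pi_j'$; the others act by $\pi$ if $j$ has not yet departed
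from $\pi$, and by $\tau[j]$ otherwise; the next state is drawn from
$\tilde P$. This is the rule that defines $((\pi\Join\tau)_{-j},\pi_j')$ in
$\tilde\M$. The total reward of the $H+1$ steps is
$\one(\zeta_{0:H}\models\phi_j)$, where $\zeta$ is the erased trajectory.
Taking expectations proves the second claim.\qed
\end{proof}

\subsection{Main Theorem and Soundness Guarantee}\label{app:main}

\begin{proof}[of Theorem~\ref{thm:main}]
Each pair $(s,a)$ is sampled at most $K$ times, which gives the sample count.
Work on the event of Lemma~\ref{lem:envelope}, and take
$E=\{\zeta:\zeta\models\phi_j\}$. By Lemma~\ref{lem:game}, for all $\pi$, $j$,
$\pi_j'$ and $\tau[j]$, the induced policies satisfy
\[
\big|\bar J^{\tilde\M_j^\pi}(\bar\pi_1,\bar\pi_2)
-J_j((\pi\Join\tau)_{-j},\pi_j')\big|\le\delta,
\]
and they range over all policies of the two players. If two functions differ by
at most $\delta$ everywhere, so do their maxima and their minima. Maximizing
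over $\pi_j'$ gives~\eqref{eq:pun}, and then minimizing over $\tau[j]$
gives~\eqref{eq:value}.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:sound}]
On the same event, if $\pi\Join\tau$ is returned, then \eqref{eq:pun}
and~\eqref{eq:test} give, for every $j$,
\[
\max_{\pi_j'}J_j((\pi\Join\tau)_{-j},\pi_j')
\le\widetilde{\dev}{}_j^\pi+\delta\le J_j(\pi)+\epsilon
=J_j(\pi\Join\tau)+\epsilon.
\]
On this event we also have $\tilde J_j(\pi)-\delta\le J_j(\pi)$, so the
modified test implies~\eqref{eq:test}.\qed
\end{proof}

\section{Independent and Correlated Punishments}\label{app:corr}

This appendix is not used in the proofs above. It shows that~\eqref{eq:value}
is false if player~2 may correlate its actions while $\dev_j^\pi$ is defined
with independent punishments. The example is a form of three-player matching
pennies.

There are three agents with actions $\{0,1\}$, and $H=2$. The states are $s_0$,
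$u$ and two absorbing states \code{win} and \code{lose}. From $s_0$ the game
moves to \code{lose} if $a^1=0$ and to $u$ otherwise. From $u$ it moves to
\code{lose} if $a^2=a^3\ne a^1$ and to \code{win} otherwise. Let
$\phi_1=\code{achieve win}$, and let $\pi$ always prescribe $(0,0,0)$.
Transitions are deterministic, so $\tilde\M=\M$.

Suppose agent~1 deviates to $u$, where the punishers play $(0,0)$ and $(1,1)$
with probabilities $z_0$ and $z_1$. Its best score is then $1-\min(z_0,z_1)$.
Correlated punishers can achieve $z_0=z_1=1/2$, so the value is $1/2$. If they
play $1$ independently with probabilities $x$ and $y$, then
$z_0z_1=x(1-x)y(1-y)\le1/16$. Hence $\min(z_0,z_1)\le1/4$, with equality at
$x=y=1/2$, and the value is $3/4$. The two values differ by $1/4$ for every
number of samples.

\end{document}
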